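# Complete and Efficient Causal Discovery over Clusters of Variables from Block Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping variables into clusters is meant to make causal discovery scale. Anand et al. (2025) proposed the algorithm CLOC for this task and stated that it is sound and complete. We show that it misses identifiable orientations. No efficient repair can use only tests between whole clusters: exponentially many are needed, even on trees of degree three with at most four variables per cluster. We overcome this barrier with *block tests*, which compare two variables while conditioning on a union of clusters. Our algorithm is sound and complete for these tests. It therefore orients every edge that cluster-level independencies identify, and sometimes more. For $n$ clusters of size at most $b$, each with at most $k$ parent clusters, it uses $O((k+1)^2 2^k n^2b^2)$ tests, whatever the structure inside the clusters. The factor $2^k$ is necessary, and completeness for unrestricted tests would cost exponentially in $b$.

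## 1 Introduction

Suppose that data come from a directed acyclic graph (DAG) without latent confounding, and that its variables are partitioned into clusters whose induced graph is acyclic. The task is to learn the graph over clusters without paying to learn the graph over variables. The main theorem of Anand et al. [1, Theorem 3] states that CLOC finds all orientations determined by independencies among clusters. Its reported cost is $O(n2^d(n+d^2))$, where $d$ is the maximum cluster degree. A small example shows that the problem is harder than this.

**Example 1:** Take the DAG $x\leftarrow z\leftarrow w\to z'\to y$, with clusters $X=\{x\}$, $Y=\{y\}$, $W=\{w\}$ and $Z=\{z,z'\}$. The clusters $X$ and $Y$ are dependent, and become independent given $W$. Conditioning on a childless cluster cannot have this effect. Since $Z$ is the only neighbor of $W$, the edge $W\to Z$ is identified.

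Every orientation rule of CLOC needs a conditionally-connecting arc, a connection mark, or an edge that is already directed. Here conditioning never creates a dependence, so CLOC orients nothing. Its completeness therefore fails when separation of clusters means d-separation in the underlying DAG, as it does in [1, Theorem 1].

Adding rules cannot solve the problem efficiently (Theorem 3). Our remedy starts from the way cluster tests are computed. The implementation in [1, Appendix D.1] tests pairs of variables and retains only whether some pair is dependent. We retain the individual answers, and we allow a tested variable to belong to a conditioning cluster.

**Summary of Contributions**

1. In Section 2, we define block tests and their equivalence relation, which refines cluster Markov equivalence. We show how to reverse an edge between clusters without changing any block test (Lemma 1).
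2. In Section 3, we characterize the clusters that can be sinks (Theorem 1). This gives our main result, a sound and complete algorithm that is polynomial for bounded cluster in-degree (Theorem 2).
3. In Section 4, we show that completeness is exponentially expensive for both coarser and finer tests (Theorem 3).

| Available tests | Tests needed to find all orientations they identify |
|---|---|
| Between whole clusters | at least $2^{(n-4)/3}-1$, already for $k=2$, $b=4$ |
| **Block tests** | $O((k+1)^2 2^k n^2b^2)$ |
| Unrestricted | at least $2^{b-2}$, already for $n=2$ |

### 1.1 Related work and Preliminaries

Cluster DAGs are defined in [3], and the failure of faithfulness under grouping is studied in [11, 16]. The approach of [1] has been extended to latent confounding [2], which we do not treat. Wahl et al. [15] orient the edge between two groups under sufficient conditions. They use the principle that conditioning on an effect deletes no dependence among its causes, and our condition (S1) is a version of it. Li [9] obtains cluster graphs by first running local discovery on the variables.

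Over single variables, the number of tests is exponential in the in-degree [10] or in the size of undirected cliques [6]. Both can be large inside one cluster. Shiragur et al. [12] learn a coarse graph with polynomially many tests, but their algorithm chooses the partition. Equivalence under small conditioning sets is studied in [7, 18].

We adapt four ideas from the single-variable setting: covered edges [4], sink elimination [5], recursion in order of Markov boundary size [10], and the description of marginal dependence by common sources [13].

**Notation.** The variables $V$ are partitioned into a set $\mathcal C$ of $n$ clusters, each of size at most $b$. Lowercase letters denote variables, and calligraphic letters denote sets of clusters. We identify a set of clusters with its union, and write $\mathcal S+X$ for $\mathcal S\cup\{X\}$. Induced subgraphs are written $G[\mathcal S]$ or $G-X$.

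**Cluster DAGs.** The *C-DAG* of a DAG $G$ has the edge $X\to Y$, for $X\ne Y$, when some variable of $X$ is a parent of some variable of $Y$. As in [1], we consider only DAGs whose C-DAG is acyclic. A *sink* is a cluster with no child cluster. We call $Y$ a *first child* of $X$ if the edge $X\to Y$ is the only directed path from $X$ to $Y$ in the C-DAG. Every cluster that is not a sink has a first child.

A *cluster test* asks whether two sets of clusters are d-separated by a third. Two DAGs on the same partitioned variables are *cluster Markov equivalent* if they agree on all cluster tests.

## 2 Block equivalence: a finer view of (in)dependence over clusters

### 2.1 Block tests

**Definition 1 (Block test).** *Let $\mathcal S$ be a set of clusters, and let $u\ne v$ be variables that do not lie together in one cluster of $\mathcal S$. The block test $(u,v,\mathcal S)$ asks whether $u$ and $v$ are d-separated by $\mathcal S\setminus\{u,v\}$. We write $D_{\mathcal S}(u,v)$ if they are not. Two DAGs on the same partitioned variables are block equivalent, written $G\equiv G'$, if they agree on all block tests.*

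For Gaussian data, a block test examines one residual covariance, regression coefficient or precision entry. All tests for a given $\mathcal S$ come from one partial inversion of the covariance matrix, as in [17].

Two sets are d-separated exactly when all pairs of their members are. Every cluster test is thus a conjunction of block tests, and **block equivalence implies cluster Markov equivalence**. The converse is false.

**Example 2:** Let $x_1\to y\leftarrow x_2$, with $X=\{x_1,x_2\}$ and $Y=\{y\}$. Cluster tests cannot orient the edge. Block tests show that conditioning on $Y$ makes $x_1$ and $x_2$ dependent, which forces $X\to Y$.

### 2.2 Profiles and covered edges

We need only a summary of the structure inside each cluster.

**Definition 2 (Profile).** *Let $v\in X$, and count $v$ among its own ancestors.*

- *The* sources *of $v$ are its ancestors in $G[X]$ that have no parent in $X$. We write $u\approx v$ if $u,v\in X$ share a source.*
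- *$\mathrm{In}(v)$ is the set of variables outside $X$ that are parents of an ancestor of $v$ in $G[X]$.*
- *Two variables in different clusters are* linked *if they are adjacent or have a common child in one of their two clusters.*

*The* profile *of $G$ consists of $\approx$, $\mathrm{In}$ and the links. A variable $v$ is* simple *if it has exactly one source $r$, and $\mathrm{In}(v)=\mathrm{In}(r)$.*

The profile determines the C-DAG, and it restricts to the profile of each $G[\mathcal S]$. It also determines simplicity: $v$ is simple exactly when all $u,u'\approx v$ satisfy $u\approx u'$ and $\mathrm{In}(v)\subseteq \mathrm{In}(u)$.

**Definition 3 (Covered edge).** *The edge $X\to Y$ is* covered *if the following hold for all linked pairs $(x,y),(x',y')\in X\times Y$.*

- (C1) *$x$ and $y$ are simple.*
- (C2) *$\mathrm{In}(y)\setminus X=\mathrm{In}(x)$, and each member of this set is linked to both $x$ and $y$.*
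- (C3) *$x\approx x'$ if and only if $y\approx y'$.*
- (C4) *Some $t\in X$ is linked to every $y''\approx y$ that has a link to $X$.*

For singleton clusters this is Chickering's notion [4].

**Lemma 1 (Reversal).** *Let $Y$ be a first child of $X$ in $G$, with $X\to Y$ covered. Then there is a DAG $G'\equiv G$ with $G'-X=G-X$ whose C-DAG is obtained by reversing $X\to Y$. Its profile differs from that of $G$ in only two ways:*

- *for $y\in Y$, the set $\mathrm{In}(y)$ loses its members in $X$;*
- *for $v\in X$, the set $\mathrm{In}(v)$ gains every $y\in Y$ that is linked to some $x\approx v$.*

**Example 3:** Let $X$ consist of $x_0\to x_1\to x_3$ and $x_0\to x_2\to x_3$, and let $Y=\{y\}$ with $x_3\to y$. The reversal produces $y\to x_3$, with edges from $x_3$ to $x_0,x_1,x_2$. Thus a reversal may rewire a cluster and leave the ordinary Markov equivalence class.

**Lemma 2 (Reattachment).** *Let $X$ be a sink of $G$, and let $G_1\equiv G-X$. Adding the variables of $X$ to $G_1$, each with its parents from $G$, gives a DAG that is block equivalent to $G$.*

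## 3 Removable clusters and learning

### 3.1 Recognizing a possible sink

Let $G$ be a DAG over a set $\mathcal A$ of clusters. A cluster $X$ is *removable* if it is a sink of some $G'\equiv G$. Put $\mathcal A^-=\mathcal A\setminus\{X\}$, and define

$$N(X)=\{Z\in\mathcal A^-: D_{\mathcal A}(x,z)\text{ for some }x\in X,\ z\in Z\}.$$

For $\mathcal P\subseteq N(X)$, let $\overline{\mathcal P}$ consist of $\mathcal P$ and all other clusters of $\mathcal A^-$ that $\mathcal P$ d-separates from $X$.

**Definition 4 (Sink test).** *The cluster $X$ passes the sink test if it meets the four conditions below.*

- (S0) *For every $x\in X$ there is $t\in X$, with $t=x$ or $D_{\mathcal A^-}(t,x)$, such that $D_{\mathcal A^-}(w,t)$ implies $D_{\mathcal A}(w,t)$ for all $w\notin X$.*

*The other conditions range over $\mathcal P\subseteq N(X)$, $Y\in N(X)\setminus\mathcal P$, $x\in X$, $y\in Y$, and $\mathcal T$ with $\overline{\mathcal P}\subseteq\mathcal T\subseteq\overline{\mathcal P}+X+Y$. Write $\mathcal T^*=\mathcal T\cup\mathcal A^-$. Instances that are not block tests are skipped.*

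- (S1) *For $u\notin X$: $D_{\mathcal T}(u,y)$ implies $D_{\mathcal T+X}(u,y)$.*
- (S2) *For every $u$: $D_{\mathcal T^*}(u,x)$ implies $D_{\mathcal T}(u,x)$.*
- (S3) *For $u\notin X$, if $Y\notin\mathcal T$: $D_{\mathcal T}(u,y)$ and $D_{\mathcal T^*}(y,x)$ together imply $D_{\mathcal T}(u,x)$.*

**Theorem 1 (Characterization of removable clusters).** *The following are equivalent.*

- (a) *$X$ is removable.*
- (b) *$X$ passes the sink test.*
- (c) *Repeatedly reversing the edge from $X$ to an arbitrarily chosen first child, using Lemma 1, makes $X$ a sink without meeting an uncovered edge.*

*In that case $X$ is a sink of some $G'\equiv G$ with $G'-X=G-X$. In particular, $G$ and $G-X$ agree on all block tests within $\mathcal A^-$.*

Condition (b) can be checked from data, and condition (c) from a profile in polynomial time.

### 3.2 A Constraint-Based Learning Algorithm

**Definition 5 (Block faithfulness).** *A distribution that is Markov to $G$ is* block faithful *to $G$ if, for every block test, conditional independence implies d-separation.*

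This assumption follows from ordinary faithfulness, and is stronger than the cluster-level faithfulness of [1]. Our algorithm, PEEL, first learns the profile of one block equivalent DAG. It then finds the invariant orientations without further tests.

**Algorithm 1: PEEL**

*Input:* the partition $\mathcal C$ and an oracle for block tests.

1. Set $\mathcal A=\mathcal C$, compute every $N(X)$, and leave all clusters unmarked.
2. While $\mathcal A\neq\emptyset$, run the sink test on an unmarked $X\in\mathcal A$ with the smallest $|N(X)|$. If it fails, mark $X$. If it passes:
   - For $x,x'\in X$, record $x\approx x'$ if $x=x'$ or $D_{\mathcal A^-}(x,x')$.
   - For $x\in X$ and $w\in\mathcal A^-$, record $w\in\mathrm{In}(x)$ if $D_{\mathcal A^-}(w,x)$, and record a link if $D_{\mathcal A}(w,x)$.
   - Delete $X$ from $\mathcal A$. Unmark the clusters of $N(X)$ and recompute their sets $N(\cdot)$.
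3. For each cluster $X$, start from the recorded profile. Using Theorem 1(c) on a scratch copy to decide removability, delete removable clusters other than $X$ one at a time until none is left. Call the remaining set $\mathcal R(X)$.
4. Return the adjacencies of the recorded profile, with $Y-X$ directed as $Y\to X$ when $Y\in\mathcal R(X)$.

**Theorem 2 (Soundness, completeness and complexity of PEEL).** *Let the distribution be block faithful to $G$, whose C-DAG has maximum in-degree $k$.*

1. *PEEL returns the adjacencies of the true C-DAG.*
2. *$Y\in\mathcal R(X)$ if and only if $Y$ is an ancestor of $X$ in the C-DAG of every $G'\equiv G$. Hence an edge is directed exactly when all block equivalent DAGs share its direction.*
3. *Every returned direction is correct, and every direction shared by the cluster Markov equivalence class of $G$ is returned.*
4. *Without knowing $k$, PEEL uses $O((k+1)^2 2^k\,n\,b\,|V|)$ block tests and $2^k|V|^{O(1)}$ time.*

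Since $|V|\le nb$, this gives the bound in the abstract. There is no restriction on out-degrees, on the density of a cluster, or on the number of variable-level edges between adjacent clusters.

## 4 Limits of coarser and finer tests

**Theorem 3 (Lower bounds).**

1. *For each $m\ge1$ there is a family of DAGs with $n=3m+1$, $b\le4$ and $k\le2$, whose C-DAGs have the same tree of maximum degree three as their skeleton, with the following property. If an algorithm uses only cluster tests and returns all directions shared by the cluster Markov equivalence class with probability at least $1/2$, then it needs at least $2^{m-1}-1$ tests in the worst case.*
2. *With two clusters and unrestricted tests, a deterministic algorithm needs $2^{b-2}$ tests in the worst case to decide whether ordinary Markov equivalence fixes the direction between them.*
3. *For $k\geq2$, a deterministic algorithm needs $2^{k-2}$ unrestricted tests in the worst case just to find the cluster adjacencies.*

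On the family in part 1, PEEL uses $O(n^2)$ tests. Parts 2 and 3 use a standard construction, a complete graph with one edge removed (compare [10, 6]).

## 5 Conclusions

For C-DAGs of bounded in-degree, every orientation identified by cluster-level independencies can be found in polynomial time, whatever the clusters contain. The price is access to individual variables and faithfulness for block tests. Theorem 3 shows that some information beyond cluster tests is unavoidable.

PEEL returns adjacencies, directions and ancestral relations, but not a catalogue of all cluster-level independencies. Our guarantees assume an exact oracle, and the conditioning sets can be large. We leave finite-sample analysis, latent confounding and cyclic partitions to future work.

## A Additional Background

We use two published facts.

- DAGs with the same skeleton and unshielded colliders have the same d-separations, and conversely [14].
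- Variables $u,v\notin Z$ are d-connected given a set $Z$ exactly when some walk between them has all its colliders in $Z$ and all its non-colliders outside $Z$ [8]. A walk may repeat vertices and edges.

Call a walk *$\mathcal S$-open* if each interior occurrence of a vertex is a collider exactly when the vertex lies in $\mathcal S$. Any walk between $u$ and $v$ has a subwalk that contains $u$ and $v$ only as its two ends. Hence $D_{\mathcal S}(u,v)$ holds if and only if an $\mathcal S$-open walk joins $u$ and $v$.

We write $a\dashrightarrow c$ for a directed path, possibly of length zero, whose vertices after the first lie in the cluster of $c$. Note that $u\approx v$ exactly when a collider-free walk inside their cluster joins them. A source $r$ has $\mathrm{In}(r)=\mathrm{Pa}(r)$.

**Fact 1.** *Let $X$ be a sink of a DAG over $\mathcal A$.*

1. *If $X\notin\mathcal S$, an $\mathcal S$-open walk with both ends outside $X$ avoids $X$.*
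2. *If $\mathcal S\supseteq\mathcal A^-$, an $\mathcal S$-open walk starting in $X$ has its interior in $X$.*

*Proof.* A walk that enters and leaves $X$ has a collider in $X$. A walk that leaves $X$ steps to a parent, which would be a non-collider if the walk continued. ∎

**Fact 2.** *Let $\mathcal P$ be the set of parent clusters of $X$. A cluster $Z\notin\mathcal P+X$ is d-connected to $X$ given $\mathcal P$ if and only if it contains a descendant of a variable of $X$.*

*Proof.* A $\mathcal P$-open walk to $Z$ must leave $X$ along an outgoing edge. It then remains directed, because no descendant of $X$ lies in $\mathcal P$. Conversely, a directed path from $X$ avoids $\mathcal P$. ∎

By Fact 2, two nonadjacent clusters are separated by the parents of the one that comes later in a topological order. Adjacent clusters are never separated. Cluster Markov equivalent DAGs therefore have the same cluster adjacencies.

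## B Proofs

### B.1 Proof of Lemma 1

**Groups.** A pair $(x,y)\in X\times Y$ is linked when $x\to y$, or $x\to y_1\leftarrow y$ with $y_1\in Y$. By (C1) and (C3), these pairs fall into *groups*. Each group has one source $r\in X$ and one source $r'\in Y$, and different groups share neither.

Let $F\subseteq X$ and $F'\subseteq Y$ be the variables occurring in a group, and put $\Pi=\mathrm{Pa}(r)$. Each $x\in F$ has a child $y_1\in F'$, so $x\in\mathrm{In}(y_1)=\mathrm{Pa}(r')$. With (C1) and (C2), this gives

$$r'\in F',\qquad \mathrm{In}(x)=\Pi\ \ (x\in F),\qquad \mathrm{In}(y)=\mathrm{Pa}(r')=\Pi\cup F\ \ (y\in F').$$

Every member of $\Pi$ is linked to all of $F\cup F'$. By (C4), some $t\in F$ is linked to all of $F'$.

**Construction.** Let $K$ be the set of ancestors of $F$ in $G[X]$. Its members have $r$ as their only source, so the sets $K$ of different groups are disjoint. All parents of $K$ lie in $K\cup\Pi$.

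To form $G'$, delete all edges from $X$ to $Y$. For each group, replace all edges with head in $K$ by:

- $t\to v$, for every $v\in K\setminus\{t\}$;
- $w\to v$, for all $w\in\Pi\cup F'$ and $v\in K$ that are linked in $G$.

The new parents of $t$ are $\Pi\cup F'$. The graph $G'[X]$ is acyclic, and $G'-X=G-X$. The C-DAG changes only by reversing $X\to Y$. It remains acyclic because $Y$ was a first child.

**The new profile.** In either graph, a variable $v\in X$ has an ancestor in $K$ exactly when $r$ is a source of $v$ in $G$. So $t$ replaces $r$ as a source, $\approx$ is unchanged, and $\mathrm{In}$ changes as stated.

A link of $G$ that uses a deleted edge joins $\Pi\cup F'$ to $K$, and is an edge of $G'$. A link of $G'$ that uses a new edge has the form $w\to v$ or $w\to v\leftarrow t$, and its ends were already linked in $G$. So the links are unchanged.

It follows that $Y\to X$ is covered in $G'$. The groups are the same, their sources are $r'$ and $t$, and $r'$ witnesses (C4). In both graphs, two variables outside $X\cup Y$, possibly equal, have a common child in $K$ exactly when both lie in $\Pi$.

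**Reduction to pieces.** Fix $\mathcal S$ and put $W=X\cup Y$. A *piece* is an $\mathcal S$-open walk whose interior lies in $W$ and whose edges all have their heads in $W$. Length zero is permitted at a variable of $W$. A pair of variables is *allowed* unless both lie in the same cluster of $\mathcal S\cap\{X,Y\}$.

Take an open walk for a block test. Cut it at every visit outside $W$, and at the tail of every edge leaving $W$. This leaves pieces, together with edges whose heads are outside $W$. These edges are common to $G$ and $G'$.

An interior cut point in $W$ is a non-collider, so it is not in $\mathcal S$. Hence the ends of each piece form an allowed pair. Replacing a piece by another with the same ends keeps the walk open. Indeed, an interior cut point in $W$ remains a non-collider, and every piece has a tail at an end outside $W$. It thus suffices to show that pieces join the same allowed pairs in $G$ and $G'$.

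Let $\sim$ mean equality within a cluster of $\mathcal S$, and $\approx$ within any other cluster.

**Claim.** *If $X\to Y$ is covered, a piece joins an allowed pair $a,c$ if and only if one of the following holds:*

- (i) *a piece with no edge between $X$ and $Y$ joins them;*
- (ii) *up to exchanging $a$ and $c$, there is a linked pair $(x,y)\in X\times Y$ with $a\sim x$ and $y\sim c$.*

The claim completes the proof. It applies to $G'$ with $X$ and $Y$ exchanged, and (ii) is the same in both graphs. A piece as in (i) has all its heads in one cluster $Z\in\{X,Y\}$. For $p,p'\notin W$ and $u,v\in Z$, such pieces join exactly the following allowed pairs:

- if $Z\notin\mathcal S$, the pairs $u\approx v$, and the pairs $p,v$ with $p\in\mathrm{In}(v)$;
- if $Z\in\mathcal S$, the pairs $p,p'$ with a common child in $Z$, and the linked pairs $p,v$ with $p$ in a parent cluster of $Z$.

We have shown that all these relations agree in $G$ and $G'$.

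*Proof of the claim.* Suppose (ii) holds. Go from $a$ to $x$ inside $X$ without colliders. Continue by $x\to r'\dashrightarrow c$ if $Y\notin\mathcal S$, and by the link to $y=c$ otherwise. This is a piece.

Conversely, take a piece that contains an edge $x\to y$ from $X$ to $Y$.

*Case $X\in\mathcal S$.* Then $x$ is an end. If $Y\notin\mathcal S$, the piece continues as a directed path in $Y$, giving (ii). If $Y\in\mathcal S$, it is $x\to y$ or $x\to y\leftarrow c$. A second end in $Y$ gives (ii), and one in $X$ is not allowed. An end outside $W$ lies in $\Pi$ and is linked to $x$, giving (i).

*Case $X,Y\notin\mathcal S$.* The piece has no collider, so at least one end $c$ lies in $Y$. If the other end lies in $X$, then (ii) holds. If it is some $p\notin W$, then $p\in\mathrm{In}(x)=\Pi$, and $p\to r'\dashrightarrow c$ gives (i). If it is $a\in Y$, the piece has the form
$$a\dashleftarrow y\leftarrow x\ \cdots\ x'\to y'\dashrightarrow c,\qquad x\approx x'.$$
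Then $y$ and $y'$ have the same source, so $a\approx c$, giving (i).

*Case $X\notin\mathcal S$, $Y\in\mathcal S$.* Successive edges between $X$ and $Y$ on the piece either share their head or have tails related by $\approx$. So they all belong to one group. Following the piece from an end to the nearest such edge shows that the end lies in $\Pi$, in $F'$, or in the set $R$ of descendants of $r$ in $X$.

Two members of $\Pi$ have the common child $r'$. Each member of $\Pi$ is linked to all of $F'$, and belongs to $\mathrm{In}(v)$ for all $v\in R$. Two members of $R$ are related by $\approx$. All these pairs satisfy (i). A pair in $R\times F'$ satisfies (ii), and a pair within $F'$ is not allowed. ∎

### B.2 Proof of Lemma 2

Take an $\mathcal S$-open walk for a block test in $G$. Consider a maximal stretch of edges lying in $G-X$. Each end of the stretch is either an end of the walk or the tail of an edge into $X$. In the latter case it is a non-collider, and lies outside $\mathcal S$.

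If the two ends coincide, delete the stretch. Otherwise they form a block test with $\mathcal S\setminus\{X\}$, so we may replace the stretch by an open walk in $G_1$. The junctions remain non-colliders, so the whole walk remains open. The converse is symmetric. ∎

### B.3 Proof of Theorem 1

**(a) implies (b).** The sink test depends only on block tests, so we may assume that $X$ is a sink. Fact 1(1) gives (S1).

By Fact 1(2), a $\mathcal T^*$-open walk from $x$ has its interior in $X$. It is therefore $\mathcal T$-open, which gives (S2). If it ends at $y$, its last edge has a tail at $y$. When $Y\notin\mathcal T$, it can thus be continued by any $\mathcal T$-open walk from $y$, which gives (S3).

For (S0), let $t$ be a source of $x$. Then $D_{\mathcal A^-}(w,t)$ with $w\notin X$ forces $w\to t$.

**(b) implies (c).** We show that if $X$ passes the test, its edge to any first child $Y$ is covered. This suffices, since a reversal preserves the outcome of the test and reduces the number of children of $X$ by one.

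Let $\mathcal P$ be the set of parent clusters of $X$. Then $\mathcal P+Y\subseteq N(X)$. Put $\mathcal B=\overline{\mathcal P}$, and let $\Delta$ be the set of variables outside $X$ that descend from a variable of $X$. By Fact 2, $\mathcal B$ consists of the clusters other than $X$ that are disjoint from $\Delta$. Since $Y$ is a first child, every parent of a variable in $X\cup Y$ lies in $\mathcal B+X+Y$.

Let $\mathcal T$ be $\mathcal B$, $\mathcal B+X$ or $\mathcal B+X+Y$. In each case $\Delta\setminus\mathcal T$ is closed under taking children; the last case uses that $Y$ is a first child. So a $\mathcal T$-open walk obeys two rules:

- after stepping against an edge into $\mathcal T$, it ends;
- after stepping along an edge into $\Delta\setminus\mathcal T$, it remains directed and stays in that set.

These rules yield four facts, where $v\in X$ and $p\in\mathcal B$.

- **(R1)** *$D_{\mathcal B}(u,v)$ with $u\in X$ implies $u\approx v$, and $D_{\mathcal B}(p,v)$ implies $p\in\mathrm{In}(v)$.* The walk from $v$ has its interior in $X$, so it has no collider.
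- **(R2)** *$D_{\mathcal B+X}(v,y)$ with $y\in Y$ implies $v\in\mathrm{In}(y)$.* Unless its first step enters $\Delta$, the walk from $v$ ends in $\mathcal B+X$ within two steps. So it is directed, and it meets no third cluster because $Y$ is a first child.
- **(R3)** *Let $r'\in Y\cap\Delta$ be a source. Then $D_{\mathcal B+X}(p,r')$ implies $p\to r'$, and $D_{\mathcal B+X}(r'',r')$ fails for every other source $r''\in Y$.* A walk from $r'$ ends at a parent or at a proper descendant of $r'$.
- **(R4)** *$D_{\mathcal B+X}(p,v)$ implies that $p$ and $v$ are linked. For $y\in Y\cap\Delta$ and $u\in\mathcal B+X$, $D_{\mathcal B+X+Y}(u,y)$ implies that $u$ and $y$ are linked.* The walk from $v$, or from $y$, either steps to a parent and ends, or steps to a child in the same cluster and ends at a parent of that child.

Combining (S2) for $\mathcal T=\mathcal B$ with (R1) gives:

**(∗)** *An $\mathcal A^-$-open walk from $v\in X$ to $u$ implies $u\approx v$ if $u\in X$, and $u\in\mathrm{In}(v)$ if $u\in\mathcal B$.*

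Now let $(x,y)$ and $(x',y')$ be linked pairs in $X\times Y$. Both $D_{\mathcal A}(x,y)$ and $D_{\mathcal A^-}(x,y)$ hold.

*Step 1: $x$ is simple.* Let $r$ be a source of $x$, and let $y_1\in Y$ be a child of $x$. Let $u$ be a source of $x$ or a member of $\mathrm{In}(x)$. The walk $r\dashrightarrow x\to y_1\leftarrow x\dashleftarrow u$ is $\mathcal A^-$-open. By (∗), $u=r$ in the first case and $u\in\mathrm{In}(r)$ in the second.

*Step 2: $x\to r'$ for every source $r'$ of $y$.* Take $\mathcal T=\mathcal B+X$. If $r'=y$, then (S2) gives $D_{\mathcal T}(r',x)$. Otherwise $D_{\mathcal T}(r',y)$ holds, and (S3) gives the same conclusion. Now apply (R2). In particular, $r',y\in\Delta$.

*Step 3: $y$ has one source, and (C3) holds.* Suppose $x\approx x'$. Let $r'$ and $r''$ be sources of $y$ and $y'$, respectively. By Step 2, there is a $\mathcal B$-open walk $r'\leftarrow x\cdots x'\to r''$. If $r'\neq r''$, then (S1) contradicts (R3). So $r'=r''$ and $y\approx y'$. Taking the two pairs equal shows that $y$ has a unique source $r'$.

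Conversely, if $y\approx y'$, then $x\to r'\leftarrow x'$, and (∗) gives $x\approx x'$.

*Step 4: $y$ is simple, and $\mathrm{In}(y)\setminus X=\mathrm{In}(x)$.* If $p\in\mathrm{In}(y)\setminus X$, then $D_{\mathcal B}(p,y)$ holds. By (S3) and (R1), $p\in\mathrm{In}(x)$.

If $p\in\mathrm{In}(x)$, the path $p\dashrightarrow x\to r'$ is $\mathcal B$-open. By (S1) and (R3), $p\to r'$.

Finally, a member of $\mathrm{In}(y)\cap X$ is a parent of an ancestor of $y$ in $Y$. That ancestor has source $r'$, so Step 2 makes the member a parent of $r'$. Thus $\mathrm{In}(y)=\mathrm{Pa}(r')$.

*Step 5: each $p\in\mathrm{In}(x)$ is linked to $x$ and $y$.* The walk $p\to r'\leftarrow x$ gives $D_{\mathcal A}(p,x)$. Condition (S2) gives $D_{\mathcal B+X}(p,x)$, and (R4) links $p$ to $x$.

The path $p\dashrightarrow x$, followed by the link to $y$, is $(\mathcal B+Y)$-open. Condition (S1) gives $D_{\mathcal B+X+Y}(p,y)$, and (R4) links $p$ to $y$.

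*Step 6: (C4) holds.* Apply (S0) to $x$ to obtain $t$. By (∗), $t\approx x$. If $y'\approx y$, then $x'$ and $x$ have the same unique source, so $t\approx x'$. A collider-free walk in $X$ from $t$ to $x'$, followed by the link to $y'$, gives $D_{\mathcal A^-}(y',t)$. Then (S0) gives $D_{\mathcal A}(y',t)$, and (S2) gives $D_{\mathcal B+X+Y}(y',t)$. By (R4), $t$ is linked to $y'$.

Hence $X\to Y$ is covered.

**(c) implies (a) and the final assertions.** By Lemma 1, the reversals produce $G'\equiv G$ with $X$ a sink and $G'-X=G-X$. By Fact 1(1), $G'$ and $G'-X$ agree on block tests within $\mathcal A^-$. ∎

### B.4 Proof of Theorem 2, parts 1–3

By Theorem 1 and induction, the oracle's answers within the current set $\mathcal A$ are those of $G[\mathcal A]$. Appendix C shows that step 2 deletes every cluster. Number the clusters $X_n,\dots,X_1$ in order of deletion, and put $\mathcal A_i=\{X_1,\dots,X_i\}$.

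Theorem 1 gives $G_i\equiv G[\mathcal A_i]$ with sink $X_i$ and $G_i-X_i=G[\mathcal A_{i-1}]$. Let $G^*$ assign to each variable of $X_i$ its parents in $G_i$. Lemma 2 and induction give $G^*[\mathcal A_i]\equiv G[\mathcal A_i]$ for all $i$. In particular, $G^*\equiv G$.

Apply Fact 1(2) to the sink $X_i$ of $G^*[\mathcal A_i]$. It shows that step 2 records exactly the profile of $G^*$. Equivalent DAGs share their cluster adjacencies, so part 1 follows.

For part 2, fix $X$ and write $\mathcal R=\mathcal R(X)$. Start from $G^*[\mathcal R]$, and reattach the clusters deleted in step 3 in reverse order, as above. The result is block equivalent to $G$ and has no edge entering $\mathcal R$ from outside. In this DAG, no cluster outside $\mathcal R$ is an ancestor of $X$.

Conversely, let $G'\equiv G$. Removability depends only on the block equivalence class. Applying Theorem 1 to both DAGs at each deletion therefore gives $G'[\mathcal R]\equiv G^*[\mathcal R]$.

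Suppose some cluster of $\mathcal R$ is not an ancestor of $X$ in the C-DAG of $G'$. Choose the last such cluster in a topological order. It is a sink of $G'[\mathcal R]$ and differs from $X$. So it is removable, contradicting the stopping rule. This proves part 2.

Part 3 follows because the block equivalence class contains $G$ and is contained in the cluster Markov equivalence class. ∎

### B.5 Proof of Theorem 3

**Part 1.** For $\sigma\subseteq\{1,\dots,m\}$, let $H_\sigma$ consist of the path

$$L_0\leftarrow Z_1\to L_1\leftarrow Z_2\to\cdots\leftarrow Z_m\to L_m$$

and leaves $W_1,\dots,W_m$. Put $Z_i\to W_i$ if $i\in\sigma$, and $W_i\to Z_i$ otherwise. Let $G_\sigma$ be the disjoint union of three DAGs:

- a copy of $H_\sigma-L_0$, with one variable in each of its clusters;
- a similar copy of $H_\sigma-L_m$;
- a path from $\ell_0$ to $\ell_m$, with $\ell_i\in L_i$, $z_i,z_i'\in Z_i$ and $w_i\in W_i$, whose $i$th segment is

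$$\begin{cases}\ell_{i-1}\leftarrow z_i\to w_i\leftarrow z_i'\to\ell_i&\text{if }i\in\sigma,\\ \ell_{i-1}\leftarrow z_i\leftarrow w_i\to z_i'\to\ell_i&\text{if }i\notin\sigma.\end{cases}$$

The C-DAG is $H_\sigma$, and the bounds on sizes and degrees hold.

*Each test is informative about at most one $\sigma$.* The two copies have skeletons and unshielded colliders that do not depend on $\sigma$. Their union thus gives every cluster test a fixed *reference answer*.

An $\mathcal S$-open walk in the third DAG that misses $\ell_0$ or $\ell_m$ maps, cluster by cluster, to an open walk in one of the copies. A walk that meets both must traverse $z_i,w_i,z_i'$ consecutively for every $i$. So a test with conditioning set $\mathcal S$ can depart from its reference answer only if $\{i:W_i\in\mathcal S\}=\sigma$.

*Every edge at a leaf $W_i$ is identified.* Put $\mathcal S_\sigma=\{L_1,\dots,L_{m-1}\}\cup\{W_i:i\in\sigma\}$. The clusters $L_0$ and $L_m$ are d-connected given $\mathcal S_\sigma$. They become separated when any one $W_i$ is added or removed, since their reference answer is always separation.

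In every cluster Markov equivalent DAG, the only neighbor of $W_i$ is $Z_i$. Suppose this edge is reversed. Then $W_i$ is either a parentless cluster in $\mathcal S_\sigma$ or a sink outside $\mathcal S_\sigma$. In both cases, an $\mathcal S_\sigma$-open walk from $L_0$ to $L_m$ avoids $W_i$. It stays open when $W_i$ is removed or added, a contradiction. A successful output therefore determines $\sigma$.

*Counting.* Fix the random choices of an algorithm that makes at most $q$ tests, and run it on the reference answers. For all but at most $q$ values of $\sigma$, the actual run is the same. Its output is correct for at most one of those values. For uniform $\sigma$, the success probability is thus at most $(q+1)/2^m$, so $q\ge2^{m-1}-1$.

**Parts 2 and 3.** Let $X=\{x\}$ and $Y=\{u,v,y_1,\dots,y_m\}$. For $I\subseteq\{y_1,\dots,y_m\}$, order the variables as $I$, then $u,v$, then the remaining $y_i$, then $x$. Let $G_I$ contain every forward edge except $u\to v$.

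The only d-separation of $G_I$ is that of $u$ and $v$ by $I$. The unshielded collider $u\to x\leftarrow v$ forces $Y\to X$. A complete DAG has no d-separation and permits either direction. To distinguish a complete DAG from every $G_I$, an algorithm must make all $2^m=2^{b-2}$ of these tests.

With singleton clusters, each $G_I$ differs from a complete DAG in its adjacencies, and $k=m+2$. This gives part 3. ∎

## C Complexity Analysis

We prove termination and part 4 of Theorem 2.

**The stored information stays correct.** The set $N(X)$ consists of the other clusters containing a variable that is adjacent to, or shares a child with, a variable of $X$. For a sink, these are its parent clusters.

Suppose $Z$ is deleted from $\mathcal A$, and let $X\notin N(Z)$ be a remaining cluster. Take $G'\equiv G[\mathcal A]$ with sink $Z$ and $G'-Z=G[\mathcal A]-Z$. It has no edge between $X$ and $Z$, so the deletion leaves $N(X)$ unchanged.

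If $X$ were removable after the deletion, Lemma 2 would reattach $Z$ while keeping $X$ a sink. Then $X$ would have been removable before. Hence a marked cluster is never removable.

**Only small sets $N(X)$ are searched.** The graph $G[\mathcal A]$ always has a sink. That sink is unmarked and has $|N(\cdot)|\le k$. So step 2 can always continue, and each cluster it selects has $|N(X)|\le k$.

Each sink test marks or deletes a cluster, and each deletion unmarks at most $k$ clusters. There are therefore at most $n(k+1)$ sink tests, and at most $n(k+1)$ computations of a set $N(X)$.

**The count.** Computing one $N(X)$ or one $\overline{\mathcal P}$ takes at most $b|V|$ block tests. Checking (S0) and recording the profile of one cluster take $O(b|V|)$.

A sink test ranges over at most $4k2^k$ triples $(\mathcal P,Y,\mathcal T)$. Each triple needs $O(b|V|)$ block tests, since every test in (S1)–(S3) has an endpoint in $X\cup Y$. The total is

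$$n(k+1)\cdot O\big((k+1)2^k\,b\,|V|\big)=O\big((k+1)^2 2^k\,n\,b\,|V|\big).$$

Step 3 uses no tests. It makes $O(n^3)$ removability checks, each consisting of at most $n$ checks of Definition 3 and profile updates from Lemma 1. The running time is therefore $2^k|V|^{O(1)}$. ∎
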